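# Evaluating Local Solutions of Unweighted Laplacian Systems at a Vertex in Nearly Quadratic Time and Polylogarithmic Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a Laplacian linear system with a boundary condition on a set of $s$ vertices of a simple unweighted graph. Random walks estimate the solution at a vertex in logarithmic space, but may need order $s^3$ steps. Fast Laplacian solvers avoid the cubic cost by storing a vector indexed by the whole set. We show that the cubic cost can be avoided without such storage. The exit distribution of the random walk can be sampled within total variation distance $\epsilon$ in time $\tilde O(\epsilon^{-1}s^2)$ and polylogarithmic space. Hence the harmonic extension of boundary values in $[-1,1]$ can be estimated at a vertex, with additive error $\epsilon$, in time $\tilde O(\epsilon^{-3}s^2)$ and polylogarithmic space. The exponent of $s$ is optimal even with unlimited space. The same bounds hold for approximately sampling from a Dirichlet heat kernel pagerank vector, whatever the diffusion time.

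**Keywords:** local algorithms, graph Laplacian, boundary conditions, heat kernel pagerank, Metropolis walks, space-bounded computation

## 1 Introduction

Suppose the voltage is prescribed at some nodes of an electrical network and we want to know it at one other node. A classical method is to release random walks from that node and average the prescribed voltages they first meet. The same method finds the eventual opinion of a follower in a network of agents whose leaders never change their minds. It needs almost no memory, since only the position of one walk is stored.

Chung and Simpson [6] used random walks to build a local solver for such systems. If the unknowns form a set $S$ of $s$ vertices, their solver writes the Green's function of $S$ as an integral of the Dirichlet heat kernel, and samples it with walks of length about $s^3$. Walks of this length cannot be avoided when the walk is simulated step by step, because leaving $S$ can take order $s^3$ steps. Yet there are fewer than $s^2$ edges inside $S$, and a nearly-linear time solver [18] processes them in time $\tilde O(s^2)$ if it may store them. This paper asks whether the extra factor of $s$ is the price of having no memory. We show that it is not.

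Laplacian systems can be solved in logarithmic or nearly logarithmic space [11, 14, 1], but these works give no subcubic bound on the worst-case time. The sublinear-time algorithms for solution entries and effective resistances in [3, 7] rely on a spectral gap. Recent local PageRank algorithms remove the analogous dependence by storing the explored region and calling a solver on it [12]. Quantum walk algorithms for sampling the exit distribution are given in [4]. To our knowledge, no classical algorithm with polylogarithmic space and worst-case time $s^{3-c}$, for a constant $c>0$, was known for any of the problems treated here.

The closest earlier work concerns connectivity. The Metropolis walk on an $n$-vertex graph has hitting times $O(n^2)$, as shown by Nonaka et al. [16] (see also [8]). Kosowski [10] used this to decide connectivity in logarithmic space and time $\tilde O(n^2)$, improving the cubic bound of [2]. For connectivity, any reweighting of the edges is harmless. For a linear system, reweighting changes the solution, and this is the difficulty we have to overcome.

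### 1.1 A Summary of the Main Results

All graphs are simple and unweighted, and are accessed through degree and neighbor queries. The graph has $n$ vertices, and $\tilde O$ hides powers of $\log(n/\epsilon)$. Unless stated otherwise, $|S|\le s$ and every component of $S$ has a neighbor outside $S$.

We use a family of Metropolis walks, indexed by $k=1,2,4,\dots,s$, that runs from the usual Metropolis walk to the simple random walk. Theorem 1 shows that when the degrees in $S$ are at most $s$, the $k$-th reweighting changes each entry of the Green's function by at most $12s/k$. This already gives a $(1\pm\epsilon)$-approximation of an effective resistance in a connected graph in time $\tilde O(\epsilon^{-3}n^2)$ and space $O(\log(n/\epsilon))$ (Corollary 1).

For the exit distribution, no single $k$ need be both fast and accurate. Our algorithm, `ExitSampler`, raises $k$ as the walk approaches the boundary. Theorem 2 shows that it samples the exit distribution within total variation distance $\epsilon$, in time $\tilde O(\epsilon^{-1}s^2)$ and with $O(\log n+\log^4(s/\epsilon))$ bits of memory.

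There are two applications, each taking time $\tilde O(\epsilon^{-3}s^2)$ and polylogarithmic space. Theorem 3 estimates one entry of the local solution, with additive error proportional to the size of the boundary values. (The solver of [6] returns a whole vector, with a different error guarantee.) Theorem 4 samples approximately from Dirichlet heat kernel pagerank for any diffusion time, and also covers a whole connected graph without boundary. Proposition 1 shows that estimating an entry needs $\Omega(s^2)$ queries regardless of space.

### 1.2 Organization

Section 2 fixes notation and defines the walks. Section 3 compares their Green's functions and transition probabilities. Section 4 presents and analyzes `ExitSampler`, and Section 5 gives the applications. Section 6 contains the example behind the lower bound.

## 2 Basic Definitions and Facts

Let $G=(V,E)$ have adjacency matrix $A$, degrees $d_v$, degree matrix $D$ and Laplacian $L=D-A$. A subscript $S$ restricts a matrix or vector to $S$. The vertex boundary $\delta(S)$ consists of the vertices outside $S$ that have a neighbor in $S$. We call $S$ *grounded* if every component of the subgraph it induces has a neighbor outside $S$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. Standard facts on electrical networks can be found in [13].

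An algorithm is given an upper bound $s\le n$ on $|S|$. In unit time it may ask for the degree of a vertex, its $i$-th neighbor, whether it lies in $S$, or its boundary value. Vertex names and input numbers have $O(\log(n/\epsilon))$ bits, and arithmetic on them takes unit time. *Space* means bits of working memory, including any random bits that are used more than once. Throughout, $0<\epsilon<1/2$.

### 2.1 Boundary conditions and heat kernel

Let $S$ be grounded and let $b$ be a vector on $\delta(S)$. As in [6], the *local solution* $\mathbf x_S$ is defined by
$$\mathbf x(v)=\sum_{w\sim v}\frac{\mathbf x(w)}{\sqrt{d_vd_w}}\quad (v\in S),\qquad \mathbf x(w)=b(w)\quad(w\in\delta(S)).$$
Thus $D^{-1/2}\mathbf x$ is harmonic on $S$. If $Z$ is the first vertex outside $S$ visited by a simple random walk, then
$$\mathbf x(v)=\sqrt{d_v}\;\mathbb E_v\big[b(Z)/\sqrt{d_Z}\big].\tag{1}$$

Let $\Delta=I-D^{-1}A$. The *Dirichlet heat kernel pagerank* $\rho_{S,t,v}$ is row $v$ of $e^{-t\Delta_S}$. We regard it as a probability distribution by giving its missing mass to an extra symbol.

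To treat both objects together, fix $\lambda\ge0$. Before each step, let the walk halt with probability $\lambda/(1+\lambda)$. A walk that halts at $x$ ends in a new state $x^\dagger$, and a walk that reaches $\delta(S)$ ends there. These final states are the *terminals*, and we denote their set by $\Omega$. The law of the terminal reached from $v$ is the *exit distribution* $\omega_v$.

Put $M=L_S+\lambda D_S$, and let $\mathcal G=M^{-1}$ be the *Green's function*. In the corresponding electrical network, edges have conductance one, $\delta(S)$ is the ground, and each $x\in S$ has an extra link to the ground of conductance $\lambda d_x$. The entry $\mathcal G(v,v)$ is the effective resistance from $v$ to the ground. It is at most $|S|$ if $S$ is grounded.

### 2.2 Metropolis walks

**Definition 1.** The pair $(S,\lambda)$ is *tame*, for a power of two $s\ge4$, if $|S|\le s$, $\lambda\le1/s$, $M$ is invertible, and $d_x\le s$ and $\mathcal G(x,x)\le s$ for all $x\in S$.

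The general case will be reduced to the tame one, enlarging $s$ by a constant factor. All lemmas about walks below assume a tame pair.

For $k\in\{1,2,4,\dots,s\}$, give the edge $xw$ the conductance
$$c_k(xw)=\frac{k}{\max(k,\bar d_x,\bar d_w)},$$
where $\bar d_x=d_x$ for $x\in S$ and $\bar d_x=0$ otherwise. Leave the extra links unchanged. Let $M_k$ and $\mathcal G_k=M_k^{-1}$ be the matrices of this network.

**Definition 2.** The *$k$-walk* moves from $x\in S$ to each neighbor $w$ with probability $c_k(xw)/(4k)$, moves to $x^\dagger$ with probability $\lambda d_x/(4k)$, and otherwise stays at $x$. Terminals are absorbing.

A step needs $O(1)$ queries: with probability $1/4$ propose a uniform neighbor $w$, and accept it with probability $d_x/\max(k,\bar d_x,\bar d_w)$. The transition matrix on $S$ is $P_k=I-M_k/(4k)$. It is symmetric and substochastic with diagonal at least $1/2$. Its spectrum therefore lies in $[0,1)$, and $\|I-P_k\|_\infty\le1$.

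Since $M_s=M$, the $s$-walk has exit distribution $\omega_v$. We compare the $k$-walk with the $s$-walk observed every $s/k$ steps. We call the latter the *exact walk* at scale $k$, and write $Q_k=P_s^{s/k}$ for its transition matrix on $S$.

**Example.** Join a vertex $w$ to $a_0$ and $a_1$, and join each $a_i$ to its own boundary vertex. Attach $p$ leaves to $a_1$, and join $w$ by a path of length $p$ to a vertex $v$ of a $p$-clique. Take $\lambda=0$. The simple random walk from $v$ exits through $a_1$ with probability $1/2$. For $4\le k\le p$, the $k$-walk does so with probability $k/(k+p+2)$, and it takes at least $4kp^2$ steps on average. Accuracy thus forces $k$ to be of order $p$, and then the time is cubic. We would like to use a small $k$ in the clique and a large $k$ near $w$.

## 3 Comparing Metropolis Walks with the Simple Random Walk

**Theorem 1.** *If $(S,\lambda)$ is tame, then $|\mathcal G_k(v,w)-\mathcal G(v,w)|\le 12s/k$ for all $v,w\in S$.*

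The quadratic hitting time of the Metropolis walk rests on the classical fact that the degrees along a shortest path sum to at most $3n$. We need an analogue for the electrical current.

**Lemma 1.** *Let $g=\mathcal G(v,\cdot)$, extended by zero outside $S$, and let $\mathcal E(x)=\sum_{w\sim x}(g(x)-g(w))^2$. Then $\sum_{x\in S}d_x\,\mathcal E(x)\le12s$.*

*Proof.* Call $|g(x)-g(w)|$ the current of the edge $xw$. For $a\ge0$, sum the equation $Mg=\mathbf 1_v$ over $\{g>a\}$. This shows that the edges crossing level $a$ carry total current at most one. In particular, every edge has current at most one. Integrating over $a$ also gives the following: the edges with both end values in an interval of length $r$ have squared currents summing to at most $r$.

Fix $w\in S$. An edge incident to a neighbor of $w$ has both end values in $[g(w)-2,g(w)+2]$. Each edge is counted at most twice, so $\sum_{x\in S,\,x\sim w}\mathcal E(x)\le8$. Summing over $w$, the neighbors inside $S$ contribute at most $8s$ to $\sum_x d_x\mathcal E(x)$.

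If $x$ has a neighbor outside $S$, all edges at $x$ have end values in $[0,2]$. The sum of $\mathcal E(x)$ over such $x$ is therefore at most $4$. Since $d_x\le s$, the neighbors outside $S$ contribute at most $4s$. ∎

*Proof of Theorem 1.* The new resistance of $xw$ is at most $1+(\bar d_x+\bar d_w)/k$. Apply Thomson's principle in the new network to the unit current of the old one. By Lemma 1,
$$\mathcal G_k(v,v)\le\mathcal G(v,v)+\frac1k\sum_{x\in S}d_x\mathcal E(x)\le \mathcal G(v,v)+\frac{12s}k .$$
Since $M_k\preceq M$, the matrix $\mathcal G_k-\mathcal G$ is positive semidefinite. Its entries are thus bounded in absolute value by its largest diagonal entry. ∎

**Corollary 1.** *In a connected graph, the effective resistance $R$ between two vertices can be estimated within a factor $1\pm\epsilon$, with probability at least $2/3$, using $O(\epsilon^{-3}n^2\log^2n)$ walk steps and $O(\log(n/\epsilon))$ bits.*

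*Proof.* Let the vertices be $v,w$. Take $S=V\setminus\{w\}$, $\lambda=0$ and a power of two $s\in[2n,4n]$. The time that a $k$-walk from $v$ spends at $v$ is geometric with mean $\mu_k=4k\mathcal G_k(v,v)$. The expected length of the walk is $4k\sum_x\mathcal G_k(v,x)\le s\mu_k$. Theorem 1 and monotonicity of resistance give
$$0\le\mu_k-4kR\le48s,\qquad \mu_1\le52s,\qquad\mu_{2k}\le2\mu_k,\qquad \mu_s=4sR.$$

For $k=1,2,4,\dots$, estimate $\mu_k$ from $O(\epsilon^{-2}\log s)$ walks. Stop when the estimate exceeds $400s/\epsilon$ or $k=s$, and return the estimate divided by $4k$. By Chebyshev's inequality, all estimates are within a factor $1\pm\epsilon/4$ with probability at least $9/10$. In that case the answer is accurate, and every $k$ used has $\mu_k=O(s/\epsilon)$. The walks for all such $k$ have expected total length $O(\epsilon^{-3}s^2\log^2s)$. By Markov's inequality we may cut off the computation at ten times this bound. ∎

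### 3.1 From Green's function to transition probabilities

The next lemma is an elementary case of Stein's interpolation argument for symmetric semigroups [19].

**Lemma 2.** *Let $\varphi$ be analytic on $\operatorname{Re}z>0$ with $|\varphi|\le B$, where $B\ge3$. Suppose $|\varphi(r)|\le2$ for real $r>0$. Then $|\varphi'(r)|=O(r^{-1}\log B)$ and $|\varphi''(r)|=O(r^{-2}\log^2B)$.*

*Proof.* Apply the three lines theorem to $\varphi(e^z)$ on the strips $0\le\pm\operatorname{Im}z\le1$. It gives $|\varphi(z)|\le2e$ when $|\arg z|\le1/\log B$. This sector contains the disc of radius $r/(2\log B)$ about $r$, so Cauchy's estimates apply. ∎

Fix $k$ and write $P=P_k$, $Q=Q_k$. Define the *charge* of $F\in\mathbb R^S$ by
$$\operatorname{ch}(F)=\|(I-Q)F\|_1 .$$

**Lemma 3.** *For every integer $t\ge1$ and every $F\in\mathbb R^S$,*

*(a)* $\|P^t-Q^t\|_\infty=O\big(s^2t^{-1}\log^2s\,\log 2t\big)$;

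*(b)* $\|(P^t-Q^t)F\|_\infty=O\big(s\log s\,\log 2t\big)\cdot\operatorname{ch}(F)$.

*Proof.* For $0<a<1$, the binomial series gives $\|P^a\|_\infty\le\sum_j|\binom aj|\le2$. Hence $\|P^r\|_\infty\le2$ for all real $r>0$. The same holds for $Q$, which is a power of $P_s$. For $T\in\{P,Q\}$ and $\|F\|_\infty\le1$, the function $\varphi(z)=(T^zF)(x)$ is bounded by $\|F\|_2\le s$ on the right half-plane. Lemma 2 then gives
$$\|T^i(I-T)\|_\infty=O\Big(\frac{\log s}{i+1}\Big)\qquad(i\ge0).\tag{2}$$

Let $K=(I-P)^{-1}-(I-Q)^{-1}$. We have $(I-P)^{-1}=4k\mathcal G_k$. For $0<y\le1$ and $m=s/k$,
$$0\le\frac1{1-(1-y)^m}-\frac1{my}\le1 .$$
Applied to the eigenvalues of $M/(4s)$, this shows that $(I-Q)^{-1}-4k\mathcal G$ has spectral norm at most one. By Theorem 1, the entries of $K$ are at most $49s$ in absolute value.

As in the proof of the Trotter–Kato theorem [17], write $P-Q=(I-P)K(I-Q)$. Then
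$$P^t-Q^t=\sum_{i+j=t-1}P^i(I-P)\,K\,Q^j(I-Q).$$
By (2) and symmetry, the entries of the term $(i,j)$ are $O\big(s\log^2s/((i+1)(j+1))\big)$. Summing over the terms and over a row gives (a). For (b), use (2) on the left factor and $\|Q^j(I-Q)F\|_1\le\operatorname{ch}(F)$ on the right. ∎

Part (a) is useful only for $t$ larger than $s^2$. Part (b) applies at short times too, for functions of small charge. The following rules produce such functions.

**Lemma 4.** *Let $f,F:S\to[0,1]$.*

*(a)* $\operatorname{ch}(QF)\le\operatorname{ch}(F)$.

*(b) Both $fF$ and $(1-f)F$ have charge at most $\big(\sqrt{\operatorname{ch}(f)}+\sqrt{\operatorname{ch}(F)}\big)^2$.*

*(c) If $\Phi\in C^2[0,1]$ and $\Phi(0)=0$, then $\operatorname{ch}(\Phi\circ F)\le(\|\Phi'\|_\infty+\|\Phi''\|_\infty)\operatorname{ch}(F)$.*

*(d) Let $T$ be $M$ or $I-Q$, and let $F_1,F_2\in\mathbb R^S$ satisfy $TF_1\ge0$ and $TF_2\ge0$. Then $F_0=\min(F_1,F_2)$ satisfies $\|TF_0\|_1\le\|TF_2\|_1$.*

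*Proof.* Part (a) holds because $Q$ contracts the $1$-norm.

Extend $f,F$ by zero on $\Omega$. For one step of the exact walk, put
$$\Gamma(f,F)(x)=\mathbb E_x\big[(f(X_1)-f(x))(F(X_1)-F(x))\big].$$
Symmetry of $Q$ gives $\|\Gamma(F,F)\|_1\le2\langle F,(I-Q)F\rangle\le2\operatorname{ch}(F)$. By Cauchy–Schwarz, $\|\Gamma(f,F)\|_1\le2\sqrt{\operatorname{ch}(f)\operatorname{ch}(F)}$. Part (b) follows from the identity
$$(I-Q)(fF)=f\,(I-Q)F+F\,(I-Q)f-\Gamma(f,F),$$
and from subtracting this identity from $(I-Q)F$. For (c), Taylor's formula gives
$$|(I-Q)(\Phi\circ F)|\le\|\Phi'\|_\infty|(I-Q)F|+\tfrac12\|\Phi''\|_\infty\Gamma(F,F).$$

In (d), the off-diagonal entries of $T$ are nonpositive, so $TF_0\ge0$. Since $T$ is symmetric and $T\mathbf 1\ge0$, we get $\|TF_0\|_1=\langle T\mathbf 1,F_0\rangle\le\langle T\mathbf 1,F_2\rangle=\|TF_2\|_1$. ∎

## 4 An Algorithm for Sampling the Exit Distribution

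**Theorem 2.** *Suppose that $S$ is grounded, $|S|\le s$ and $\lambda\ge0$, or that $(S,\lambda)$ is tame. Given $v\in S$, one can sample from a distribution within total variation distance $\epsilon$ of $\omega_v$ in time $\epsilon^{-1}s^2\log^{O(1)}(s/\epsilon)$, using $O(\log n+\log^4(s/\epsilon))$ bits.*

The $k$-walk turns out to be accurate as long as it has a fair chance of surviving for somewhat more than $s^2$ further steps. We would like to double $k$ when this chance drops. Estimating the chance costs about $s^2$ steps, so we can afford to do it only a few times, and we locate the drop by binary search along the trajectory.

The time found in this way is not a stopping time, and restarting the walk there could bias the output. We therefore record what the search has learned about the future, and condition the next walk on the same information. The main work is to show that this condition stays likely enough for rejection sampling, and that it has nearly the same effect on the two walks.

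### 4.1 The `ExitSampler` Algorithm

Let $(S,\lambda)$ be tame. For a large absolute constant $C_0$, put
$$\ell=\lceil C_0\log(s/\epsilon)\rceil,\qquad J=5\ell^2,\qquad q=\ell^6,\qquad\gamma=\frac1{4J},\qquad\theta_j=\frac12-j\gamma\quad(1\le j\le J).$$
Let $N$ be the least power of two with $N\ge\ell^{26}s^2/\epsilon$, and let $\eta=s^2/N$. For large $C_0$ we have $\log_2N<\ell$ and $(3/4)^\ell\le\eta\le\epsilon\ell^{-26}$. The constants in the error terms below do not depend on $C_0$.

The *test* $(k,j)$ at a state $x$ runs $q$ fresh $k$-walks from $x$ for $N$ steps each. It *passes* if at most $\theta_jq$ of them are still in $S$, and *fails* otherwise. At a terminal, every test passes.

A *schedule* $\mathcal C$ is a list of triples $(t,k',j)$ with $t\ge1$. A trajectory $X$ *obeys* $\mathcal C$ if, for every triple, a fresh test $(k',j)$ at $X_t$ passes.

The algorithm keeps a counter $j$. To *probe* time $t$ in phase $k$, it increases $j$ by one and applies the test $(k,j)$ at $X_t$. The triple of this probe is $(t,k,j)$. Thus each probe has a lower threshold than all earlier probes.

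---

**Algorithm 1.** `ExitSampler`$(G,S,\lambda,v,\epsilon)$

**input:** a tame pair $(S,\lambda)$, a vertex $v\in S$, an error parameter $\epsilon$.

**output:** a terminal with law close to $\omega_v$.

1. $x\leftarrow v$; $\mathcal C\leftarrow\emptyset$; $j\leftarrow0$.
2. **For** $k=1,2,4,\dots,s$, perform steps 3–8 (*phase $k$*).
3. Draw $k$-walks $X_0,\dots,X_{3\ell N}$ from $x$ until one ends at a terminal and obeys $\mathcal C$. (It stays at that terminal at later times.) Give up after $\ell^4$ attempts.
4. If $k=s$, **return** $X_{3\ell N}$.
5. Probe the times $4\ell N,(4\ell-1)N,\dots,N,0$ in this order until a probe fails.
6. If none fails, set $\sigma\leftarrow0$. If the probe at $iN$ fails, bisect $[iN,(i+1)N]$ by probing midpoints. Keep a failed probe at the left end and a passed probe at the right end, until the interval is $[\sigma-1,\sigma]$.
7. Add the triples of this phase's probes to $\mathcal C$. Delete all triples with time at most $\sigma$, and subtract $\sigma$ from the remaining times.
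8. Set $x\leftarrow X_\sigma$ and double all times in $\mathcal C$.

---

A phase makes at most $5\ell$ probes, so the counter never exceeds $J$. In phase $k$ the schedule has at most $J$ triples, each with $k'\le k$ and $t\le4\ell Ns$. We consider only such schedules. For now we assume that trajectories are stored. The storage is removed in the proof of Theorem 2.

### 4.2 Survival probabilities and tests

Let $p_k=P_k^N\mathbf 1$ and $\psi_k=Q_k^N\mathbf 1$, extended by zero on $\Omega$. These are the probabilities of surviving $N$ steps. Hence $p_k(X_t)$ is a supermartingale along the $k$-walk, $\psi_k(X_t)$ is a supermartingale along the exact walk, and $\psi_{k'}\le\psi_k$ for $k'\le k$. By Lemma 3(a),
$$\|p_k-\psi_k\|_\infty=O(\ell^3\eta).\tag{3}$$

If $T$ is $P_s$ or $Q_k$, the vector $(I-T)T^m\mathbf 1$ is nonnegative. Its sum is at most $s\max_{0\le y\le1}(1-y)y^m\le s/m$. Taking charges with respect to $Q_k$, and using $M=4s(I-P_s)$, we obtain
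$$\operatorname{ch}(\psi_{k'})\le\eta/s\quad(k'\le k),\qquad\|M\psi_k\|_1\le4k\eta/s.\tag{4}$$

Say that the test $(k,j)$ at $x$ *errs* if it fails although $\psi_k(x)\le\theta_j-\gamma/4$, or passes although $\psi_k(x)\ge\theta_j+\gamma/4$. By (3) and Hoeffding's inequality, this has probability at most $\exp(-q\gamma^2/32)\le\eta$. In particular, if $\psi_k(x)<1/8$, then any failure at $x$ of a test $(k',j)$ with $k'\le k$ is an error.

For the analysis, fix $\beta:\Omega\to[0,1]$. Let $h(x)$ be the mean of $\beta$ under $\omega_x$, with $h=\beta$ on $\Omega$. The restriction of $h$ to $S$ satisfies $Mh\ge0$ and $(I-Q_k)h\ge0$.

Fix a phase $k$. For $a>0$, let $S_a=\{x\in S:\psi_k(x)\ge a\}$, and let $\tau_a$ be the first time the $k$-walk is outside $S_a$. The function $h_a(x)=\mathbb E_x\,h(X_{\tau_a})$ is harmonic for the $k$-walk on $S_a$.

**Lemma 5.** *If $a\ge8\eta$, then $\|h_a-h\|_\infty\le192\,\eta/a$.*

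*Proof.* On $S$, let $\hat h=\min(h,2\psi_k/a)$ and $\nu=M\hat h$. By Lemma 4(d) and (4), $\|\nu\|_1\le8k\eta/(sa)$. Put $U=\mathcal G_k\nu$ on $S$ and $U=\beta$ on $\Omega$. Theorem 1 gives $|U-\hat h|\le96\eta/a$ on $S$.

By the proof of Lemma 1, each row of $\mathcal G$ changes by at most one along an edge. So $\psi_k=\mathcal G(M\psi_k)$ changes by at most $4\eta$ along an edge. It follows that $\psi_k\ge a/2$ on $S_a$ and on its neighbors. All these vertices therefore lie in $S$, and $\hat h=h$ on them.

For $x\in S_a$ we now have
$$(M_kU)(x)=\nu(x)=(1+\lambda)d_xh(x)-\sum_{w\sim x}h(w)=\lambda d_x\beta(x^\dagger).$$
This says that $U$ is harmonic for the $k$-walk on $S_a$, so $U(x)=\mathbb E_xU(X_{\tau_a})$. At both $x$ and $X_{\tau_a}$ we have $|U-h|\le96\eta/a$, which proves the bound on $S_a$. Outside $S_a$ we have $h_a=h$. ∎

Given a schedule $\mathcal C$, let $\zeta$ be the first time at which one of its tests fails, with $\zeta=\infty$ if the trajectory obeys $\mathcal C$. For the $k$-walk and a function $U$ on $S\cup\Omega$, put
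$$\pi(x,\mathcal C)=\Pr\nolimits_x(\zeta=\infty),\qquad W_U(x,\mathcal C)=U(x)-\mathbb E_x[U(X_\zeta);\ \zeta<\infty].$$
Define $\pi^*$ and $W^*_U$ in the same way for the exact walk at scale $k$, keeping the tests unchanged. Since $h$ is harmonic for the exact walk,
$$\operatorname{val}(x,\mathcal C)=W_h^*(x,\mathcal C)/\pi^*(x,\mathcal C)$$
is the mean of $\beta$ at the end of the exact walk, conditioned on obeying $\mathcal C$. Neither $\pi^*$ nor $\operatorname{val}$ changes when $k$ and all times in $\mathcal C$ are doubled.

**Lemma 6.** *For every $x$ and $\mathcal C$, both $|\pi-\pi^*|$ and $|W_h-W_h^*|$ are $O(\ell^{22}\eta)$.*

*Proof.* The first bound is the case $\beta\equiv1$ of the second, and both are trivial at a terminal. Order the triples by time, $t_1\le t_2\le\cdots$, and let $f_i(w)$ be the probability that the $i$-th test fails at $w$. For either walk,
$$\mathbb E_x[h(X_\zeta);\zeta<\infty]=\sum_i\mathbb E_x\Big[(f_ih)(X_{t_i})\prod_{m<i}\big(1-f_m(X_{t_m})\big)\Big].\tag{5}$$

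First replace $h$ by $\hat h=\min(h,8\psi_k)$. Wherever the two differ we have $f_i\le\eta$, so (5) changes by at most $J\eta$.

Next, a test $(k',j)$ has failure probability $\Phi\circ p_{k'}$, where $\Phi(y)=\Pr(\operatorname{Bin}(q,y)>\theta_jq)$. This Bernstein polynomial satisfies $\Phi(0)=0$, $|\Phi'|\le q$ and $|\Phi''|\le2q^2$. Replace each $f_i=\Phi\circ p_{k'}$ by $\hat f_i=\Phi\circ\psi_{k'}$. By (3), this changes (5) by $O(J^2q\ell^3\eta)$. By (4) and Lemma 4(c,d), the functions $\hat h$ and $\hat f_i$ all have charge at most $3q^2\eta/s$.

For the exact walk, the $i$-th term of (5) is now $(Q^{t_1}F_1)(x)$, where
$$F_i=\hat f_i\hat h,\qquad F_m=(1-\hat f_m)\,Q^{t_{m+1}-t_m}F_{m+1}\quad(m<i).$$
For the $k$-walk it is the same expression with $P$ in place of $Q$. Lemma 4(a,b) gives
$$\operatorname{ch}(F_m)\le(J+1)^2\cdot3q^2\eta/s=O(\ell^{16}\eta/s).$$

Replace the powers of $Q$ by powers of $P$ one at a time, beginning with the outermost. Both $P$ and multiplication by $1-\hat f_m$ contract the supremum norm, so by Lemma 3(b) each replacement costs $O(\ell^{18}\eta)$. There are at most $J^2$ replacements in all. ∎

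### 4.3 Analysis of a phase

**Definition 3.** A state $(x,\mathcal C)$ at the start of phase $k$ is *good* if

(i) $\pi^*(x,\mathcal C)\ge\gamma/2$, and

(ii) the probability that the $k$-walk from $x$ obeys $\mathcal C$ and has $X_{3\ell N}\in S$ is at most $\eta$.

By Lemma 6, condition (i) implies
$$\pi\ge\gamma/4,\qquad|W_h/\pi-\operatorname{val}|=O(\ell^{24}\eta).\tag{6}$$

The initial state is good. Indeed, the entries of $\mathcal G_1$ are at most $13s$, so the $1$-walk from any vertex has expected lifetime at most $52s^2\le N/2$. It therefore survives $3\ell N$ steps with probability at most $2^{-3\ell}$.

**Lemma 7.** *Suppose that phase $k<s$ produces $\sigma\le3\ell N$, and that the probe at time $\sigma$ does not err. Then the new state is good for phase $2k$.*

*Proof.* Let the probe at time $\sigma$ have index $j$. It passed, so $\psi_k(X_\sigma)<\theta_j+\gamma/4$. Within a phase, the probes that pass are made at decreasing times. Hence every triple of the new schedule has index less than $j$, and threshold at least $\theta_j+\gamma$.

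By the maximal inequality for nonnegative supermartingales, the exact walk from $X_\sigma$ keeps $\psi_k<\theta_j+3\gamma/4$ forever with probability at least
$$1-\frac{\theta_j+\gamma/4}{\theta_j+3\gamma/4}\ge\gamma .$$
Since $\psi_{k'}\le\psi_k$, a scheduled test can fail on such a trajectory only by erring. Thus $\pi^*\ge\gamma(1-J\eta)\ge\gamma/2$, which is (i).

Step 5 contributes at least $\ell$ triples to the new schedule. After doubling, the first $\ell$ of them have times $t,t+2N,\dots,t+2(\ell-1)N$, with $t\le2N$. Suppose the $2k$-walk is at $w$ at one of these times. If $\psi_k(w)\ge1/2$, the test passes with probability at most $\eta$. Otherwise, since $Q_{2k}^{2N}=Q_k^N$, Lemma 3(a) shows that the walk survives the next $2N$ steps with probability at most $\psi_k(w)+O(\ell^3\eta)\le3/4$. By the Markov property, the probability in (ii) is at most $(3/4)^\ell\le\eta$. ∎

**Lemma 8.** *Suppose that phase $k<s$ starts in a good state $(x,\mathcal C)$. Let $\mathcal B$ be the event that it ends in a good state. Then $\Pr(\mathcal B)=1-O(\ell^2\eta)$, and*
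$$\big|\mathbb E[\operatorname{val}(\text{new state});\mathcal B]-\operatorname{val}(x,\mathcal C)\big|=O(\ell^{24}\eta).$$

*Proof.* By (6) and (ii), an attempt in step 3 succeeds with probability at least $\gamma/8$. So the algorithm gives up with probability at most $\eta$. At a cost of $O(\eta/\gamma)=O(\ell^2\eta)$ in total variation, we may therefore replace step 3 by drawing an infinite $k$-walk conditioned only on obeying $\mathcal C$. We work with this law, and set $\sigma=\infty$, with no new state, if a probe at a time at least $3\ell N$ fails. This has probability $O(\ell^2\eta)$ by (ii). Some probe errs with probability at most $5\ell\eta$. Lemma 7 now gives the first assertion.

Let $\mathcal C'$ be the schedule after step 7, before doubling. Fix $t\le3\ell N$. The value $\sigma=t$ determines which probes were made, their indices, and their outcomes: those at times before $t$ failed, and the others passed. So the event that $X$ obeys $\mathcal C$ and $\sigma=t$ is an intersection of two events. The first depends only on $X_0,\dots,X_t$ and on tests at times at most $t$. The second says that $(X_{t+i})_{i\ge0}$ obeys $\mathcal C'$. The Markov property gives the following.

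> $(*)$ Given a finite value of $\sigma$ and given $X_\sigma$, the path $(X_{\sigma+i})_{i\ge0}$ is a $k$-walk conditioned on obeying $\mathcal C'$.

Consider the linear functional
$$\Lambda(U)=\frac{W_U}{\pi}(x,\mathcal C)-\mathbb E\Big[\frac{W_U}{\pi}(X_\sigma,\mathcal C');\ \mathcal B\Big],$$
in which all quantities refer to the $k$-walk. Condition (i) is unaffected by doubling, so (6) applies to both terms. It therefore suffices to prove $|\Lambda(h)|=O(\ell^6\eta)$.

We claim that if $a\ge8\eta$ and $U$ is harmonic for the $k$-walk on $S_a$, then
$$|\Lambda(U)|=O\big(\ell^5a\,\|U\|_\infty\big).\tag{7}$$

Write $\tau=\tau_a$. Say that a trajectory *returns* if $\psi_k(X_t)\ge1/8$ for some $t\ge\tau$. By (3), $p_k(X_\tau)=O(\ell^3a)$, whereas a return requires $p_k\ge1/16$. So an unconditioned $k$-walk, from any start, returns with probability $O(\ell^3a)$. Without a return, any failed test at a time at least $\tau$ is an error. Hence $\tau\le\zeta<\infty$ has unconditioned probability $O(\ell^3a)$.

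For the unconditioned walk from any $w$, optional stopping gives $U(w)=\mathbb E_wU(X_{\min(\tau,\zeta)})$. Therefore
$$W_U=\mathbb E_w[U(X_\tau);\zeta=\infty]+\mathbb E_w[U(X_\tau)-U(X_\zeta);\tau<\zeta<\infty].$$
When $\pi\ge\gamma/4$, this yields
$$W_U/\pi=\mathbb E_w[U(X_\tau)\mid\zeta=\infty]+O(\ell^5a\|U\|_\infty).$$
Apply this to both terms of $\Lambda(U)$ and use $(*)$. If $\tau'$ is the first time from $\sigma$ onward at which the walk is outside $S_a$, we get
$$\Lambda(U)=\mathbb E\,U(X_\tau)-\mathbb E[U(X_{\tau'});\mathcal B]+O(\ell^5a\|U\|_\infty).$$

On $\mathcal B$ we have $\tau'=\tau$ unless $\tau\le\sigma-1$. In that case the probe at $\sigma-1$ failed, so either it erred or the trajectory returned. Conditioning on $\mathcal C$ raises the probability of a return by a factor of at most $4/\gamma$. This case therefore has probability $O(\ell^5a)$, and (7) follows.

Finally, $S_2$ is empty, so $h_2=h$. Since $\eta$ is a power of two,
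$$h=h_{8\eta}+\sum_{a\in\{8\eta,\,16\eta,\,\dots,\,1\}}(h_{2a}-h_a).$$
The first term is harmonic on $S_{8\eta}$ and bounded by one. The term $h_{2a}-h_a$ is harmonic on $S_{2a}$, and has norm $O(\eta/a)$ by Lemma 5. By (7), each of these $O(\ell)$ terms contributes $O(\ell^5\eta)$ to $\Lambda(h)$. ∎

To remove the stored trajectories we use Nisan's generator. Its use for replaying random choices is familiar from streaming algorithms [9].

**Lemma 9 (Nisan [15]).** *For all $w,T,r$ and $\delta>0$ there is a map from seeds of $m=O\big((r+\log(wT/\delta))\log T\big)$ bits to strings of $T$ blocks of $r$ bits, with the following properties. Each block is computable in time $m^{O(1)}$ and space $O(m)$. For any branching program of width $w$ that reads the blocks once, in order, the acceptance probabilities on a uniform string and on the image of a uniform seed differ by at most $\delta$.*

*Proof of Theorem 2.* We first treat a tame pair.

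*Accuracy.* The initial state is good and has value $h(v)$. Apply Lemma 8 to each of the fewer than $\ell$ phases with $k<s$. With probability $1-O(\ell^3\eta)$ all states are good. The expected value of the last state, on this event, is $h(v)+O(\ell^{25}\eta)$.

In phase $s$ the walk is exact. Starting from a good state, step 3 samples it conditioned on the schedule, up to total variation $O(\ell^2\eta)$. So the mean of $\beta$ at the output, counted as zero if the algorithm gives up, is $h(v)+O(\ell^{25}\eta)$. This holds for every $\beta:\Omega\to[0,1]$. The output is thus within $O(\epsilon/\ell)\le\epsilon/2$ of $\omega_v$.

*Time.* Suppose each position $X_t$ that is needed is recomputed by replaying the trajectory from its start. An attempt in step 3 then costs $O(J(\ell+q)N)=O(\ell^8N)$ walk steps, and the probes of a phase cost no more. There are at most $\ell^5$ attempts, so the total is $O(\ell^{13}N)$ steps. Each step can be simulated from $r=O(\ell)$ random bits with error $2^{-\ell}$. For large $C_0$, these errors sum to at most $\epsilon/4$.

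*Space.* Consider one attempt, and fix all random bits other than those that drive its trajectory. The algorithm learns about these bits only through at most $2J$ adaptively chosen positions $X_t$. Each position takes at most $w=2s^2$ values, so there are at most $w^{2J}$ sequences of answers. Each sequence determines the times queried. The bit strings that produce it are recognized by a read-once program of width $w+1$, which follows the walk and checks those positions.

Drive the trajectory by the generator of Lemma 9 with $\delta=\eta w^{-2J}$. This changes the law of the answers, and hence of the output, by at most $\eta$. Doing so for each attempt in turn, with independent seeds, costs at most $\ell^5\eta\le\epsilon/4$. A seed has $O(\ell^4)$ bits, only one seed is kept at a time, and a step now takes time $\ell^{O(1)}$. The schedule takes $O(\ell^3)$ bits. Beyond these, we keep a constant number of counters and vertex names.

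*Grounded sets.* Replace $s$ by a power of two, at least $4$, between $2s$ and $4s$. If $\lambda>1/s$, simulate the walk directly for $O(s\log(1/\epsilon))$ steps. Otherwise let $S'=\{x\in S:d_x\le s\}$. This set is grounded, so $(S',\lambda)$ is tame.

Proceed in rounds. If the current vertex is in $S'$, sample the exit from $S'$. If the walk is then in $S\setminus S'$, take one step of the true walk. Such a step reaches a terminal of $S$ with probability at least $1/2$, because the degree exceeds $2|S|$. Hence $R=\lceil\log_2(2/\epsilon)\rceil$ rounds suffice, each with sampling error $\epsilon/(2R)$. ∎

## 5 Local Solutions and Dirichlet Heat Kernel Pagerank

**Theorem 3.** *Let $S$ be grounded with $|S|\le s$, let $b$ be a boundary vector, and let $v\in S$. In time $\epsilon^{-3}s^2\log^{O(1)}(s/\epsilon)$ and with $O(\log n+\log^4(s/\epsilon))$ bits, one can compute $\hat{\mathbf x}(v)$ such that, with probability at least $1-\epsilon$,*
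$$|\hat{\mathbf x}(v)-\mathbf x(v)|\le\epsilon\sqrt{d_v}\,\max_{w\in\delta(S)}\frac{|b(w)|}{\sqrt{d_w}} .$$

*Proof.* Draw $O(\epsilon^{-2}\log(1/\epsilon))$ samples $Z$ by Theorem 2, with $\lambda=0$ and error $\epsilon/4$. Average the values $\sqrt{d_v}\,b(Z)/\sqrt{d_Z}$, counting a run that gives up as zero. By (1), the bias is at most half the stated bound. Hoeffding's inequality bounds the deviation by the other half. ∎

**Theorem 4.** *Suppose that $S$ is grounded with $|S|\le s$, or that $G$ is connected, $S=V$ and $s=n\ge2$. For any $v\in S$ and $t>0$, one can sample within total variation distance $\epsilon$ of $\rho_{S,t,v}$ in time $\tilde O(\epsilon^{-3}s^2)$, using $O(\log^4(n/\epsilon))$ bits.*

*Proof.* Let $m=\lceil C\epsilon^{-1}\log^2(3n)\rceil$ for a large constant $C$, and let $\lambda=m/t$. The probability that a walk from $x$ ends at $w^\dagger$ is the $(x,w)$ entry of
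$$\lambda\mathcal GD_S=\lambda(\lambda I+\Delta_S)^{-1}.$$
Draw from the exit distribution $m$ times in succession, each time restarting where the previous walk halted. Return the last halting vertex, or the extra symbol if any walk reaches $\delta(S)$. With exact draws, the result has law $\mathbb E\,\rho_{S,T,v}$, where $T$ is a sum of $m$ independent exponential variables of rate $\lambda$. Thus $T$ has mean $t$ and variance $t^2/m$.

For $\|F\|_\infty\le1$, put $\varphi(z)=(e^{-z\Delta_S}F)(v)$. Then $|\varphi|\le1$ on the positive axis. Since $D_S^{1/2}\Delta_SD_S^{-1/2}$ is positive semidefinite, $|\varphi|\le\|D_S^{1/2}F\|_2\le n$ on the right half-plane. By Lemma 2, for every $r>0$,
$$|\varphi(r)-\varphi(t)-\varphi'(t)(r-t)|=O\big(\log^2(3n)\,(r-t)^2/t^2\big).$$
Here we use the bound on $\varphi''$ if $r\ge t/2$, and the bounds on $\varphi$ and $\varphi'(t)$ if $r<t/2$. Hence $|\mathbb E\varphi(T)-\varphi(t)|\le\epsilon/4$. Making each draw with error $\epsilon/(4m)$ by Theorem 2 takes total time $\tilde O(m^2s^2/\epsilon)$. This proves the grounded case.

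Now let $S=V$, and compute $\operatorname{vol}=\sum_xd_x$. The spectral gap of $\Delta$ is at least $1/(n\operatorname{vol})$ [5, Lemma 1.9]. So we may replace $t$ by $\min\{t,\ n\operatorname{vol}\cdot\log(8n/\epsilon)\}$ at a cost of $\epsilon/4$. Then $1/(\lambda\operatorname{vol})\le n$.

Route a unit flow from $x$ along a spanning tree, so that $d_w/\operatorname{vol}$ leaves through the extra link at each $w$. Thomson's principle gives $\mathcal G(x,x)\le n-1+1/(\lambda\operatorname{vol})\le2n$. Take a power of two $s\in[2n,4n]$. Either $(V,\lambda)$ is tame and Theorem 2 applies, or $\lambda>1/s$ and direct simulation suffices. ∎

Theorem 4 also yields an $\epsilon$-approximate vector in the sense of [6], meaning that every nonzero entry has relative error at most $\epsilon$ and every omitted entry is at most $\epsilon$. Take $O(\epsilon^{-4}\log(n/\epsilon))$ samples with error $\epsilon^2/8$. With probability at least $1-\epsilon$, all frequencies are within $\epsilon^2/4$ of the true entries. It then suffices to keep the frequencies that are at least $\epsilon/2$. The time is $s^2(\epsilon^{-1}\log n)^{O(1)}$ for every $t$, and the space is $(\epsilon^{-1}\log n)^{O(1)}$. The corresponding time in [6] is $O(\epsilon^{-4}t\log n)$, and the solver there uses values of $t$ up to about $s^3$.

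## 6 An Example Requiring Quadratic Time

We close with a standard edge-switching argument; compare the lower bound for connectivity in [10].

**Proposition 1.** *Suppose an algorithm estimates the harmonic extension of boundary values in $\{0,1\}$ at a given vertex, with error at most $1/20$ and probability at least $2/3$. Then it makes $\Omega(s^2)$ queries on some input with $S$ connected and $|S|\le s$.*

*Proof.* Let $p=\lfloor s/3\rfloor\ge17$. Take two $p$-cliques with distinguished vertices $a_0$ and $a_1$, and join $a_0$ to $a_1$ by a path with $p$ inner vertices. These $3p$ vertices form $S$. Join each $a_i$ to a boundary vertex of value $i$. The harmonic extension at $a_0$ equals $1/(2+R)$, where $R$ is the resistance between $a_0$ and $a_1$ inside $S$. Here $R=p+1$, so the value is at most $1/20$.

Now choose in clique $i$ a uniform edge $v_iw_i$ not incident to $a_i$, for $i=0,1$. Replace these two edges by $v_0v_1$ and $w_0w_1$. Then $R\le3$, so the value is at least $1/5$.

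The switch preserves degrees and alters four entries of the adjacency lists. Any given entry is altered with probability at most $1/\binom{p-1}2$. Run with the same coins on both graphs, the algorithm must read an altered entry with probability at least $1/3$. This requires $\frac13\binom{p-1}2$ queries. ∎

**General remarks.** The powers of the logarithm in Theorem 2 are large and have not been optimized, so the theorem does not give a practical method as it stands. The algorithm of Corollary 1 has no such overhead. Lemma 1 uses that the graph is simple and unweighted, and we make no claim for general weights. Applying Theorem 3 at every vertex lists the whole local solution in polylogarithmic space, but in nearly cubic time. We do not know whether nearly quadratic time suffices for this, or whether Theorem 2 holds with logarithmic space.
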